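# Exact Learning Rate Thresholds at Which the Initial Norm Changes the Speed and the Limit of the AMEX Minor Component DDT System

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The AMEX algorithm for minor component analysis (MCA) is regarded as insensitive to the norm of its initial weight vector. We ask whether this norm can nevertheless decide which eigenvector is extracted. We study the deterministic discrete time (DDT) system for distinct eigenvalues σ₁ > … > σₘ > 0 and learning rates μ < min{2/σ₁, 1/σₘ}, where the minor component is always locally stable. Three thresholds μ₁ < μ₂ < μ₃ are obtained in closed form. Above μ₁, an extreme initial norm can delay convergence without bound. Every initial vector not orthogonal to the minor component converges to it exactly when μ ≤ μ₂. Above μ₃, in every direction orthogonal to neither the minor nor the principal component, most very small and most very large norms lead to the *principal* component. Below μ₃, this outcome has measure zero. If also σ₁ ≥ 2σ₂ and σ₁/σₘ exceeds an absolute constant, then below μ₃ almost every initial vector converges to the minor component.

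**INDEX TERMS** Minor component analysis (MCA), deterministic discrete time (DDT) method, initial weight vector, Boole transformation, riddled basin.

## I. INTRODUCTION

MCA neural networks estimate the eigenvector of the smallest eigenvalue of a correlation matrix $R$. The AMEX algorithm of Ouyang *et al.* [2] has the DDT system

$$\Theta(t+1)=\Theta(t)-\mu\left[R\Theta(t)-\frac{\Theta(t)}{\|\Theta(t)\|^2}\right].\tag{1}$$

Let $R$ have eigenvalues $\sigma_1>\dots>\sigma_m>0$, $m\ge2$, and unit eigenvectors $a_1,\dots,a_m$. System (1) is gradient descent on $\frac12\Theta^TR\Theta-\log\|\Theta\|$, whose only local minima are $\pm a_m/\sqrt{\sigma_m}$. Throughout the paper we assume

$$0<\mu<\mu_4:=\min\{2/\sigma_1,\ 1/\sigma_m\},\qquad a_m^T\Theta(0)\ne0.\tag{2}$$

The DDT method has produced sufficient conditions for the convergence of many such rules [3]–[5]. Chen *et al.* [1] used it to sort MCA algorithms by their response to the initial norm. Assuming $\mu\sigma_1\le1$, they placed AMEX among the insensitive algorithms and advised that a small norm is a safe choice. Their classification concerns speed. It leaves open how far the insensitivity extends, and whether the norm can change the limit itself.

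We answer these questions with the thresholds

$$\mu_1=\frac2{\sigma_1+\sigma_m},\qquad \mu_2=\frac{2\sigma_1-\sigma_m}{\sigma_1^2},\qquad \mu_3=\frac2{\sigma_m+\sqrt{\sigma_m^2+(\sigma_1-\sigma_m)^2}},$$

which satisfy $\mu_1<\mu_2<\mu_3<\mu_4$ for every $R$. In the table, statements about extreme (very small or very large) norms refer to any fixed direction that is not orthogonal to $a_1$.

| Learning rate | Effect of the initial norm | Theorem |
|---|---|---|
| $\mu<\mu_1$ | The direction converges geometrically, uniformly in the norm. | 1 |
| $\mu_1<\mu\le\mu_2$ | The limit is always the minor component, but extreme norms delay it. | 1, 2 |
| $\mu_2<\mu<\mu_3$ | Initial vectors leading to $a_1$ exist and form a null set. | 3, 4 |
| $\mu_3<\mu<\mu_4$ | Most extreme norms lead to $a_1$. | 4 |

When $\sigma_1\ge2\sigma_2$ and $\sigma_1/\sigma_m$ is large, Theorem 5 also excludes every other kind of failure below $\mu_3$, apart from a null set.

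Several ideas come from dynamical systems. Alexander *et al.* [6] showed that a chaotic set with negative transverse Lyapunov exponents can have a riddled basin of positive measure. Ott and Sommerer [7] studied the change of sign of such an exponent. Ly and Gong [8] reported riddling in neural network training, using numerically estimated exponents. On the axis of $a_1$, system (1) is a generalized Boole transformation. Its invariant Cauchy law is classical [9], and its Lyapunov exponent and the synchronization thresholds of related maps are known in closed form [10], [11]. The orbits needed here come arbitrarily close to the singular points $0$ and $\infty$ of (1), so we prove the transverse estimates directly. To our knowledge, the thresholds $\mu_2$ and $\mu_3$ are new.

Section II treats speed and global convergence. Section III analyzes convergence to the principal component. Section IV proves almost everywhere convergence below $\mu_3$, and Section V concludes.

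## II. ANALYSIS OF SPEED AND GLOBAL CONVERGENCE

Put $x=\Theta/\sqrt\mu$, $x_j=a_j^Tx$, $r=\|x\|$, $u=r^{-2}$, $A=I-\mu R$ and $\lambda_j=1-\mu\sigma_j$. Then (1) is the map $F(x)=(A+u)x$, that is,

$$x_j(t+1)=(\lambda_j+u_t)\,x_j(t).\tag{3}$$

Write $\alpha=\lambda_m\in(0,1)$ and $b=-\lambda_1\in(-\alpha,1)$. The thresholds $\mu_1,\mu_2,\mu_3$ are the learning rates at which $b$ rises through

$$\alpha,\qquad \sqrt\alpha,\qquad 2\sqrt\alpha-\alpha,$$

respectively. We write $x(0)=r_0v$ with $\|v\|=1$, and let $\theta(t)=|x_m(t)|/r_t$ be the direction cosine.

By (3), $x_m$ never vanishes or changes sign. The fixed points $\pm a_m/\sqrt{1-\alpha}$ have multipliers $2\alpha-1$ and $1-\mu(\sigma_j-\sigma_m)$, $j<m$, all in $(-1,1)$. Hence the set $\mathcal M$ of initial vectors converging to these points is open. Let $\mathcal P$ be the set of initial vectors with $x_m\ne0$ for which $|x_1(t)|/r_t\to1$.

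### A. THE THRESHOLD FOR THE SPEED

**Lemma 1:** If $|\lambda_j|<\alpha$, then $|x_j/x_m|$ is nonincreasing. Over any two steps it is multiplied by at most $(|\lambda_j|+4)/(\alpha+4)<1$.

*Proof:* One step multiplies the ratio by at most $(|\lambda_j|+u_t)/(\alpha+u_t)$. Since $r_{t+1}\ge1/r_t-r_t$, one of any two consecutive steps has $u_t\le4$. ∎

**Theorem 1:** (a) If $\mu<\mu_1$, there is $\rho<1$, independent of $x(0)$, such that
$$\sqrt{\theta(t)^{-2}-1}\le\rho^{\lfloor t/2\rfloor}\sqrt{\theta(0)^{-2}-1}.$$

(b) If $\mu>\mu_1$ and $v_1\ne0$, there is $c>0$ such that, for all sufficiently small or large $r_0$,
$$|x_1(t)/x_m(t)|\ge\tfrac12|v_1/v_m|\qquad\text{for } t\le c|\log r_0|.$$

*Proof:* Part (a) follows from Lemma 1. In (b) we have $b>\alpha$. While $u_t\le(b-\alpha)/2$, the ratio $|x_1/x_m|$ does not decrease, and $|x_1|$ is multiplied by at least $\alpha$. Since $u\le x_1^{-2}$, this lasts at least $c\log r_0$ steps when $r_0$ is large. For small $r_0$, apply the same argument to $x(1)=r_0^{-1}(v+r_0^2Av)$. ∎

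### B. THE THRESHOLD FOR GLOBAL CONVERGENCE

Consider

$$V(x)=\frac{r^2+(1-\alpha)^{-1}}{|x_m|}.$$

This is an increasing function of the hyperbolic distance to the fixed point in the half-space $x_m>0$.

**Theorem 2:** If $\lambda_j\ge-\sqrt\alpha$ for every $j$ with $x_j(0)\ne0$, then $x(0)\in\mathcal M$. In particular, if $\mu\le\mu_2$, every initial vector satisfying (2) gives $\Theta(t)\to\pm a_m/\sqrt{\sigma_m}$.

*Proof:* Expanding (3) gives

$$(\alpha+u)|x_m|\,[V(x)-V(Fx)]=\sum_j\frac{x_j^2}{r^2}\,W(\lambda_j),\qquad W(\lambda)=\frac{\alpha-\lambda^2}u+\frac{\alpha u}{1-\alpha}-2\lambda .$$

Here
$$W(\alpha)=\frac{\alpha(u-1+\alpha)^2}{(1-\alpha)u}\ge0.$$
For $0\le\lambda<\alpha$ we have $W(\lambda)>W(\alpha)$. For $-\sqrt\alpha\le\lambda<0$, every term of $W(\lambda)$ is nonnegative and the sum is positive.

So, on the invariant coordinate subspace containing the orbit, $V$ decreases strictly except at the two fixed points. Its sublevel sets are compact subsets of $\{x_m\ne0\}$. Every limit point therefore satisfies $V(Fx)=V(x)$ and is one of these fixed points. The constant sign of $x_m$ selects which one. ∎

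Theorem 3 will show that $\mu_2$ cannot be increased for any $R$.

## III. CONVERGENCE TO THE PRINCIPAL COMPONENT

In the lemmas of this section $\mu>\mu_2$. Thus $b^2>\alpha$ and $\lambda_*:=\max_{j\ge2}|\lambda_j|<b$. Put $\xi=(x_2,\dots,x_m)/x_1$ and $N(\xi)=\sqrt{1+\|\xi\|^2}$. Then (3) becomes

$$\xi_{t+1}=M(r_t)\xi_t,\qquad r_{t+1}=T(r_t)\frac{N(\xi_{t+1})}{N(\xi_t)},\tag{4}$$

where
$$M=\operatorname{diag}\left(\frac{\lambda_j+u}{u-b}\right)_{j\ge2},\qquad T(r)=|br-1/r|.$$

### A. DYNAMICS ON THE PRINCIPAL AXIS

Let $r_c=b^{-1/2}$. The *inner* branch $r<r_c$ and the *outer* branch $r>r_c$ of $T$ each map onto $(0,\infty)$. We denote them by $-$ and $+$. Define

$$\gamma=(1-b)^{-1/2},\quad d\nu=\frac{2\gamma}{\pi}\frac{dr}{\gamma^2+r^2},\quad w(r)=\frac r{\gamma^2+r^2},\quad Q(r)=b^2+(1-b)u .$$

Let $d(r,r')$ be the $\nu$-measure of the interval between $r$ and $r'$. Direct multiplication gives

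$$\gamma^2+T(r)^2=(\gamma^2+r^2)\,Q(r).\tag{5}$$

Hence the absolute derivative of $T$ in the metric $d$ is
$$D=(b+u)/Q\ge1/\beta,\qquad \beta=\max\{b,1-b\}<1.$$

The two preimages $\bar r_\pm$ of $r$ satisfy $\bar r_+\bar r_-=1/b$, which gives $1/D(\bar r_+)+1/D(\bar r_-)=1$. So $\nu$ is invariant, with transfer operator
$$P\varphi(r)=\sum_\pm\varphi(\bar r_\pm)/D(\bar r_\pm).$$

The map $T$ is the quotient by $y\mapsto|y|$ of the analytic expanding circle map $y\mapsto by-1/y$. We use two standard facts about such maps [12], [13]. Let $\varphi$ be $d$-Lipschitz and let $S_n\varphi=\sum_{t<n}\varphi\circ T^t$.

- **(F1)** $P^n\varphi\to\int\varphi\,d\nu$ exponentially fast in the Lipschitz norm.
- **(F2)** For each $\kappa>0$, the measure $\nu\{|S_n\varphi-n\int\varphi\,d\nu|>\kappa n\}$ decays exponentially in $n$.

By (5), the transverse factors are

$$\ell_j(r):=|M_{jj}(r)|\,\frac{w(Tr)}{w(r)}=\frac{|\lambda_j+u|}{Q(r)},\qquad j\ge2.$$

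The substitution $r=\gamma\tan\vartheta$ shows that $\log D$, $\ell_j$ and $\log\ell_m$ are $d$-Lipschitz, and that $\nu\{w<\varepsilon\}\le C\varepsilon$. Also $w\le1$ and $|d\log w/d\log r|\le1$.

**Lemma 2:** The exponents $\Lambda_j=\int\log\ell_j\,d\nu$ are

$$\Lambda_j=\begin{cases}2\log\big(\sqrt{\lambda_j}+\sqrt{1-b}\big),&\lambda_j\ge0,\\ \log(1-b+|\lambda_j|),&\lambda_j\le0.\end{cases}$$

They are all negative if $\mu>\mu_3$, and $\Lambda_m>0$ if $\mu<\mu_3$.

*Proof:* Under $\nu$, $u$ has the law of $Z^2$, where $Z$ is Cauchy with scale $c=\sqrt{1-b}$. The Poisson formula gives
$$E\log|Z-z|=\log\big|\operatorname{Re}z+i(|\operatorname{Im}z|+c)\big|.$$
Factoring $Z^2+\lambda_j$ shows that $\int\log|\lambda_j+u|\,d\nu$ has the stated values. In the same way, $\int\log Q\,d\nu=2\log(b+c^2)=0$. Finally, $|\lambda_j|<b$, and $\sqrt\alpha+\sqrt{1-b}<1$ is equivalent to $b>2\sqrt\alpha-\alpha$. ∎

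### B. DYNAMICS NEAR THE PRINCIPAL AXIS

Let $\Pi$ be the radial projection onto the ball $\|\xi\|\le\delta$. The *truncated system* is (4) with $\xi_{t+1}=\Pi(M(r_t)\xi_t)$.

An *admissible curve* is a graph $\xi_0(r_0)$, $0<r_0<\infty$, with $\|\xi_0\|\le\delta$ and Lipschitz constant at most $1/2$ in $\log r_0$. The *itinerary* of a point of the curve is the sequence of branches containing $r_0,r_1,\dots$.

A point is *captured* if its truncated orbit is defined for all $t$, satisfies $\|\xi_t\|<\delta$ for all $t$, and has $\xi_t\to0$. The orbit of a captured point is a true orbit of (4).

**Lemma 3:** There are $C>0$ and $\rho<1$ such that the following holds for all small $\delta$, every admissible curve and every word of length $n$.

(a) The points whose itinerary begins with this word form an interval, which $r_0\mapsto r_n$ maps homeomorphically onto $(0,\infty)$. On it, $\xi_n$ has Lipschitz constant at most $\frac14+\frac12\rho^{\lfloor n/2\rfloor}$ in $\log r_n$.

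(b) Put $\delta_t=\max_{t\le i\le n}\|\xi_i\|$. Almost everywhere, the absolute derivative of $r_t\mapsto r_{t+1}$ in the metric $d$ is within a factor $e^{C\delta_t}$ of $D(r_t)$.

(c) Let $H_n(r_0)$ be the point whose $T$-itinerary begins with the same word and which satisfies $T^nH_n(r_0)=r_n$. Then, with derivatives taken almost everywhere in the metric $d$,

$$d(r_t,T^tH_n(r_0))\le C\delta_t,\qquad |\log H_n'(r_0)|\le C\sum_{t<n}\delta_t .$$

*Proof:* We use induction on $t$ and differentiate along the curve with respect to $Y=\log r_t$. Suppose that $k_t:=\|d\xi_t/dY\|\le1$. Put

$$E=\left|\frac{d\log T}{dY}\right|=\frac{b+u_t}{|b-u_t|}\ge1,\qquad \rho_t=\frac{\lambda_*+u_t}{b+u_t}<1 .$$

Then
$$\|M\|\le\rho_tE,\qquad \frac{dM}{dY}\xi=\frac{2u_t}{u_t-b}(M\xi-\xi).$$
The local Lipschitz constant of $\Pi$ at $\zeta$ is at most $\min\{1,\delta/\|\zeta\|\}$. Therefore
$$\|d\xi_{t+1}/dY\|\le E(\rho_tk_t+4\delta)\le2E.$$

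Since $|d\log N|\le\|\xi\|\,\|d\xi\|$, it follows that

$$\frac{d\log r_{t+1}}{dY}=(1+\tau)\frac{d\log T}{dY},\qquad|\tau|\le\|\xi_t\|+2\|\xi_{t+1}\|\le3\delta.\tag{6}$$

For $\delta\le1/24$ this gives $k_{t+1}\le\rho_tk_t+8\delta$.

As in Lemma 1, one of two consecutive steps has $u_t\le4$. Hence $\rho_t\rho_{t+1}\le\rho:=(\lambda_*+4)/(b+4)$, and
$$k_t\le\tfrac12\rho^{\lfloor t/2\rfloor}+\frac{16\delta}{1-\rho}.$$
We take $16\delta/(1-\rho)\le1/4$, which preserves $k_t\le1$.

By (6), $r_{t+1}$ is monotone on each branch. It is onto because

$$|\log(r_{t+1}/T(r_t))|\le\delta_t^2.\tag{7}$$

This proves (a). Part (b) follows from (6), (7) and $D=E\,w(Tr)/w(r)$.

For (c), put $d_t=d(r_t,T^tH_n(r_0))$. The inverse branches of $T$ contract by $\beta$, so (7) gives $d_t\le\beta(d_{t+1}+\delta_t)$, with $d_n=0$. Hence $d_t\le\delta_t/(1-\beta)$. The bound on $H_n'$ now follows from (b) and the Lipschitz property of $\log D$. ∎

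We record three consequences. First, for small $\delta$ each step expands $d$ uniformly, so distinct points of an admissible curve have distinct itineraries.

Second, $H_n$ is injective. For Borel sets $B$ this gives

$$\nu\{r_0:\ H_n(r_0)\in B,\ H_n'(r_0)\ge e^{-\varepsilon n}\}\le e^{\varepsilon n}\nu(B).\tag{8}$$

Third, by (7), the quantities $\chi_j(t)=|\xi_j(t)|\,w(r_t)$ satisfy

$$\chi_j(t+1)\le e^{\delta_t}\ell_j(r_t)\chi_j(t).\tag{9}$$

When $\Pi$ does not act, the reverse inequality holds with $e^{-\delta_t}$.

**Lemma 4:** Almost every captured point of an admissible curve with $\xi_m(0)\ne0$ satisfies $\frac1n\log|\xi_m(n)|\to\Lambda_m$.

*Proof:* Fix $\kappa>0$. Let $B_n$ be the set where $|S_n\log\ell_m-n\Lambda_m|>\kappa n$ or $w\circ T^n<e^{-\kappa n}$. By (F2) and the invariance of $\nu$, we have $\nu(B_n)\le Ce^{-cn}$.

A captured point has $\sum_{t<n}\delta_t=o(n)$, so $H_n'\ge e^{-cn/2}$ for large $n$. By (8) and the Borel–Cantelli lemma, almost every captured point has $H_n(r_0)\notin B_n$ for large $n$. Lemma 3(c) and (9) give

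$$\log|\xi_m(n)|=S_n\log\ell_m(H_n(r_0))-\log w(r_n)+o(n).$$

The right side is within $2\kappa n+o(n)$ of $n\Lambda_m$. Let $\kappa\to0$ along a sequence. ∎

**Lemma 5:** Let $\mu>\mu_3$. There is $s>0$ such that, for every small $\delta$ and every $\eta$ small enough in terms of $\delta$, the following holds. On an admissible curve with $\|\xi_0\|\le\eta$, the points that are not captured have $\nu$-measure at most $C\eta^s$.

*Proof:* By Lemma 2 we can choose $c_0,\kappa>0$ so that the Lipschitz functions $\varphi_j=\log\max\{\ell_j,c_0\}$ have integrals at most $-4\kappa$. Let $B_n$ be the set where some $S_n\varphi_j>-3\kappa n$, or $w\circ T^n<e^{-\kappa n}$. Then $\nu(B_n)\le Ce^{-cn}$, with $c$ independent of $\delta$.

Take $\delta$ so small that $H_n'\ge e^{-n\min\{1,c/2\}}$, and that the error in replacing $r_t$ by $T^tH_n(r_0)$ in (9), including the factor $e^{\delta_t}$, is at most $e^{\kappa}$ per step. Then $\nu(H_n^{-1}B_n)\le Ce^{-cn/2}$. Outside $H_n^{-1}B_n$ we have $|\xi_j(n)|\le\eta e^{-\kappa n}$.

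Choose $L\ge1$ with $e\,\ell_j\le e^L$ for all $j$, and put $n_0=\lfloor\log(1/\eta)/(4L)\rfloor$.

- For $n>n_0$, discard $H_n^{-1}B_n$. The total measure is at most $C\eta^{c/(8L)}$.
- For $n\le n_0$, discard $\{w(r_n)<\eta^{1/2}\}$. By (8) the total measure is at most $Ce^{n_0}\eta^{1/2}\le C\eta^{1/4}$.

For $n\le n_0$, (9) gives $\chi_j(n)\le\eta^{3/4}$, so the remaining points have $|\xi_j(n)|\le\eta^{1/4}$. Thus all remaining points are captured when $\eta$ is small. ∎

### C. VERY SMALL AND VERY LARGE INITIAL NORMS

Fix $v$ with $v_1\ne0$, and let $h$ be small.

- If $r_0=1/h$, then $x(t)=X_t/h$ with $X_0=v$.
- If $r_0=h$, then $x(t+1)=X_t/h$ with $X_0=v+h^2Av$.

In both cases $X_{t+1}=(A+h^2/\|X_t\|^2)X_t$. So $X_t$ is analytic in $h^2$ and equals $A^tv$ at $h=0$.

Since $\lambda_*<b$, we can fix $t_0$ such that $A^{t_0}v$ has $\|\xi\|<\delta$. Near $h=0$, the map $h\mapsto1/r=h/\|X_{t_0}\|$ is a diffeomorphism, and $d\xi/d\log r=O(h^2)$. Hence a fixed iterate of $F$ sends these initial vectors onto the part $r\ge U$ of an admissible curve $\Gamma$, which we extend as a constant for $r<U$. We restart the time count on $\Gamma$.

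Enlarge $U$ so that $\|M(r)\|\le\rho_0:=(\lambda_*+b)/(2b)<1$ for $r\ge U$. For small $\delta$, every outer step satisfies

$$r_{t+1}\le\sqrt b\,r_t.\tag{10}$$

Let $I_n$ be the half-line of points of $\Gamma$ whose itinerary begins with $+^n$ and which have $r_n\ge U$. By (10), their orbits stay in $r\ge U$ up to time $n$, so $\Pi$ does not act. By Lemma 3(a), for large $n$ the image of $I_n$ is the part $r\ge U$ of an admissible curve $\Gamma_n$ with $\|\xi\|\le\delta\rho_0^n$.

Since $D(\infty)=1/b$, Lemma 3(b) shows that the derivative of this map, in the metric $d$, lies between

$$(be^{\varepsilon})^{-n}\quad\text{and}\quad(be^{-\varepsilon})^{-n}.\tag{11}$$

Here $\varepsilon$ can be made arbitrarily small by decreasing $\delta$ and increasing $U$.

### D. THE SECOND AND THIRD THRESHOLDS

Some statements use the condition

$$\mu(\sigma_2+\sigma_m)\le2,\tag{12}$$

which says that $\lambda_*=\alpha$. It follows from (2) if $m=2$ or if $\sigma_2+\sigma_m\le\sigma_1$.

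**Theorem 3:** Let $\mu>\mu_2$ and $v_1v_m\ne0$. Suppose that (12) holds or that $v\in\operatorname{span}\{a_1,a_m\}$. Then $r_0v\in\mathcal P$ for uncountably many $r_0$.

*Proof:* In the second case we restrict to the invariant plane, so we may assume (12). Then $\ell_j\le\ell_m$ and $\ell_m(\infty)=\alpha/b^2<1$. Take $\delta$ with $e^\delta\alpha/b^2<1$, and consider all infinite concatenations of the blocks $+^n-$ and $+^{n+1}-$.

By (10), the number of points of a block below any fixed radius is bounded independently of $n$. So we can fix $n$ such that the product of $e^\delta\ell_m(r_t)$ over each block is at most $1/2$, and such that each block starts in $r\ge U$.

A very small or very large $r_t$ is followed by at least $n+2$ outer symbols. Hence orbits with these itineraries stay in a compact set $\mathcal K\subset(0,\infty)$ that does not depend on the curve. For the same reason, the interval given by Lemma 3(a) for a prefix of length $t+n+3$ is relatively compact in the interval for the prefix of length $t$. Every such itinerary is therefore realized on every admissible curve.

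By (9) and $\min_{\mathcal K}w>0$, the corresponding orbit satisfies
$$\|\xi_t\|\le C\|\xi_0\|\,2^{-t/(n+2)}.$$
On $\Gamma_k$ with $k$ large, all these points are captured. ∎

**Theorem 4:** (a) If $\mu<\mu_3$, then $\mathcal P$ has Lebesgue measure zero.

(b) Let $\mu>\mu_3$ and $v_1v_m\ne0$. There are $C,c>0$ and a set $\mathcal E\subset(0,\infty)$ with the following properties.

1. For small $h_0$, the sets $\{0<h<h_0:h\notin\mathcal E\}$ and $\{0<h<h_0:1/h\notin\mathcal E\}$ have measure at most $Ch_0^{1+c}$.
2. If $r_0\in\mathcal E$, then $r_0v\in\mathcal P$ and
$$\lim_{t\to\infty}\theta(t)^{1/t}=\left(\sqrt{1-\mu\sigma_m}+\sqrt{2-\mu\sigma_1}\right)^2<1 .$$
3. If (12) holds, then between any two points of $\mathcal E$ lies an open interval of norms $r_0$ with $r_0v\in\mathcal M$.

In particular, $\mathcal P$ has positive measure when $\mu>\mu_3$.

*Proof:* (a) By Theorem 2 we may assume $\mu>\mu_2$. Rays with $\|\xi\|<\delta$ are admissible curves. Since $\Lambda_m>0$, Lemma 4 and Fubini's theorem show that the captured vectors with $x_m\ne0$ form a null set. Every orbit in $\mathcal P$ eventually enters this set.

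The map $F$ is analytic on $\mathbb R^m\setminus\{0\}$, and its derivative $A+u(I-2uxx^T)$ is invertible for $r<1$. Thus its critical set is null, and

$$F^{-1}\text{ takes null sets to null sets.}\tag{13}$$

This proves (a).

(b) Subsection C gives two curves $\Gamma$, one for small norms and one for large norms. Let $\mathcal E$ consist of the norms that reach captured points of these curves in $r\ge U$, with the null set of Lemma 4 removed. Property 2 follows from Lemmas 2 and 4.

Choose $\varepsilon$ in (11) with $e^{2\varepsilon}\rho_0^s<1$. Then $\nu(I_n)\ge c'(be^{-\varepsilon})^n$. By Lemma 5 applied to $\Gamma_n$, the points of $I_n$ that are not captured have measure at most $C(be^\varepsilon\rho_0^s)^n$.

On $\Gamma$, the measure $\nu$ is comparable to $dh$. Choose $n$ with $(be^{-\varepsilon})^n$ comparable to $h_0$, and such that $I_n$ contains all points with $h<h_0$. Since $be^\varepsilon\rho_0^s<be^{-\varepsilon}$, Property 1 follows.

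Two points of $\mathcal E$ have different itineraries. This holds on a common curve $\Gamma$ by Lemma 3, and otherwise their first symbols differ. In the true system each $r_t$ is continuous in $r_0\in(0,\infty)$, because $v_m\ne0$. So some norm between the two points gives $r_t=r_c$ for some $t$, and then $x_1(t+1)=0$. By (12) and Theorem 2, this orbit lies in the open set $\mathcal M$. Property 3 follows. ∎

For example, let $R=\operatorname{diag}(2,1)$. Then $\mu_1=2/3$, $\mu_2=3/4$, $\mu_3=2\sqrt2-2$ and $\mu_4=1$. At $\mu=0.9$ the minor component is stable, with multipliers $0.1$ and $-0.8$. Yet, in every direction off the two axes, most small initial norms make the direction cosine decay at the asymptotic factor $0.3+\sqrt{0.08}\approx0.583$ per step.

## IV. ALMOST EVERYWHERE CONVERGENCE BELOW THE THIRD THRESHOLD

Theorem 4(a) does not exclude other attractors. We now exclude them when one eigenvalue dominates. The method is to construct an integrable density that strictly decreases under a return map of the nonconvergent orbits.

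Assume that $\sigma_1\ge2\sigma_2$, that $\mu_2<\mu<\mu_3$, and that $\epsilon:=1-\alpha\le1/12$. Then

$$0<\lambda_2\le\alpha,\qquad b\ge0.95,\qquad b-\alpha\ge\sqrt\alpha-\alpha\ge\epsilon/3 .$$

We use the coordinates $y=|x_1|$ and $z_j=|x_j|$ for $j\ge2$. We write $\zeta=z_m$ and $p=u\|z\|^2=1-uy^2$. Define

$$\mathcal C=\Big\{\sum_{1<j<m}z_j^2\le\epsilon\lambda_2^3\zeta^2\Big\},\qquad \mathcal Z=\{u>b\}.$$

By Lemma 1, the cone $\mathcal C$ is forward invariant and every orbit enters it.

### A. A TRAPPING REGION

**Lemma 6:** For each $\bar\zeta>0$ there is $\epsilon_0>0$, depending only on $\bar\zeta$, with the following property. If $\epsilon<\epsilon_0$, every orbit in $\mathcal C\setminus\mathcal M$ visits $\mathcal Z$ infinitely often, and has $\zeta<\bar\zeta$ at each visit.

*Proof:* Suppose that an orbit in $\mathcal C$ eventually avoids $\mathcal Z$. Then $y_{t+1}\le by_t$ and $1\le r_{t+1}\le br_t+1/r_t$. So it has a limit point in $\mathcal C$ with $y=0$ and $\zeta>0$. By Theorem 2, this point lies in the open set $\mathcal M$, and hence so does the orbit.

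The set $\mathcal T=\mathcal C\cap\{y<2<\zeta\}$ is disjoint from $\mathcal Z$. It is forward invariant, because there $y$ does not increase and
$$(\alpha+u)\zeta\ge\alpha\zeta+\frac1{3\zeta}>2.$$
Thus $\mathcal T\subset\mathcal M$.

As $\epsilon\to0$, the dynamics of $(y,\zeta)$ in $\mathcal C$ converges, uniformly on compact subsets of $\{\zeta>0\}$, to

$$(y,\zeta)\mapsto(|1-u|y,\ (1+u)\zeta),\qquad u=1/(y^2+\zeta^2).$$

Under this map $\zeta$ increases and $y/\zeta$ does not increase. If $\zeta$ were bounded, then $u$ would be bounded below, which is impossible. So $\zeta\to\infty$, $u\to0$ and $\sum u_t=\infty$, and therefore $y\to0$.

Every orbit of the limit map thus enters $\{y<2<\zeta\}$. By compactness, for small $\epsilon$ all true orbits starting in $\mathcal C\cap\{y\le2,\ \bar\zeta\le\zeta\le2\}$ enter $\mathcal T$. This starting set contains $\mathcal C\cap\mathcal Z\cap\{\zeta\ge\bar\zeta\}$. ∎

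### B. WEIGHTS OF THE PREIMAGES

We use the measure $d\mathrm{vol}=dy\prod_{j\ge2}dz_j/z_j$. In logarithmic coordinates, the derivative of (3) is the identity plus a matrix of rank one. This shows that the Jacobian with respect to vol is $|J|$, where

$$J=b+u-2u^2\sum_{j\ge2}\frac{(b+\lambda_j)z_j^2}{\lambda_j+u}.$$

A preimage of a point of $\mathcal C$ satisfies $\sum_{1<j<m}z_j^2\le\lambda_2\zeta^2$. Hence it satisfies

$$\|z\|^2\le2\zeta^2,\qquad J\ge b+u-12pu,\qquad J\ge b+u-4p.\tag{14}$$

The preimages of $(y,z)$, $y>0$, correspond to the roots $u$ of

$$\Phi(u):=\frac{uy^2}{(u-b)^2}+\sum_{j\ge2}\frac{uz_j^2}{(\lambda_j+u)^2}=1,$$

and at a root $J=(b-u)u\Phi'(u)$. Since $\Phi$ decreases from $\infty$ to $0$ on $(b,\infty)$, there is exactly one inner preimage, with $u>b$. There is exactly one outer preimage, with $u<b$, provided that $J>0$ at all outer preimages. We mark these preimages by $-$ and $+$. We write $\bar y_\pm$ for the $T$-preimages of $y$, and $\bar u_\pm=\bar y_\pm^{-2}$.

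Since $\Lambda_m>0$, we can choose $e_j>0$ with $\sum_{j\ge2}e_j=1$ and $\Lambda:=\sum e_j\Lambda_j>0$. The function $\varphi=\sum e_j\log\ell_j$ is Lipschitz, because all these $\lambda_j$ are positive. By (F1), $\psi=-\sum_{n\ge1}P^n(\varphi-\Lambda)$ is Lipschitz, and $P\psi-\psi-P\varphi=-\Lambda$. For $s>0$ define

$$f(y)=(\gamma^2+y^2)^{-1-s}e^{s\psi(y)},\qquad \Psi(y,z)=f(y)\prod_{j\ge2}z_j^{se_j}.$$

The weights of the preimages, and their counterparts on the axis, are

$$\omega_\pm=\frac{\Psi(y_\pm,z_\pm)}{\Psi(y,z)\,|J_\pm|},\qquad \pi_\pm(y)=\frac{f(\bar y_\pm)}{f(y)(b+\bar u_\pm)\prod_j(\lambda_j+\bar u_\pm)^{se_j}} .$$

By (5),
$$\pi_\pm=D(\bar y_\pm)^{-1}\exp\{s[\psi(\bar y_\pm)-\psi(y)-\varphi(\bar y_\pm)]\}.$$
Thus $\pi_++\pi_-=1-s\Lambda+O(s^2)$, uniformly in $y$. We fix $s$, depending on $R$ and $\mu$, so small that

$$\pi_++\pi_-\le1,\qquad s\le\lambda_2,\qquad|(\log f)'(y)|\le3\min\{1,1/y\}.\tag{15}$$

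Only (15) is used below, so the remaining constants are absolute.

**Lemma 7:** There is an absolute constant $C\ge3$ such that the following holds for $(y,z)\in\mathcal C$ with positive coordinates.

(a) If $g:=p_+/y_+^2\le1/C$, then $J_+>0$ and $\omega_+\le\pi_+e^{Cg}$.

(b) If $p_-\le1/C$, then $J_->0$ and $\omega_-\le\pi_-e^{Cp_-}$.

(c) If $y\ge12$, then $J_->0$, $\omega_-\le\pi_-(1-p_-)^{1/2}$, and $1-p_-\le(1+\zeta^2/y^2)^{-1/2}$.

*Proof:* For either preimage,

$$\frac{\omega_\pm}{\pi_\pm}=\frac{f(y_\pm)}{f(\bar y_\pm)}\cdot\frac{b+\bar u_\pm}{|J_\pm|}\cdot\prod_j\left(\frac{\lambda_j+\bar u_\pm}{\lambda_j+u_\pm}\right)^{se_j}.\tag{16}$$

(a) We have
$$y=by_+-\frac{1-p_+}{y_+}=b\bar y_+-\frac1{\bar y_+}.$$
Hence $0\le\bar y_+-y_+\le p_+/(by_+)$ and $\bar u_+-u_+\le g$. By (15), the first factor in (16) is at most $e^{3g/b}$ and the third is at most $e^g$. By (14), $J_+\ge b+\bar u_+-13g$. This proves (a).

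(b), (c) Put $q=1-p_-$. Then

$$\frac{(u_--b)^2}{u_-}=\frac{y^2}q,\qquad\frac{(\bar u_--b)^2}{\bar u_-}=y^2 .$$

The function $(u-b)^2/u$ increases on $(b,\infty)$ with derivative at most $1$, and its quotient by $u$ also increases. Therefore

$$\bar u_-+y^2p_-/q\le u_-\le\bar u_-/q,\qquad y^2\le\bar u_-\le y^2+2 .$$

So the third factor in (16) is at most $1$. Since $y_-^2=q/u_-$, we have $q\bar y_-\le y_-\le\bar y_-$. The first factor is therefore at most $e^{3p_-\bar y_-}$, where $\bar y_-\le\min\{2,1/y\}$. By (14),
$$J_-\ge b+\bar u_-+y^2p_-/q-4p_-.$$
This proves (b).

For $y\ge12$, the first factor is at most $e^{p_-/4}\le q^{-1/4}$, and

$$\frac{J_-}{b+\bar u_-}\ge1+\frac{y^2-4}{y^2+3}\,\frac{p_-}q\ge1+\frac34\,\frac{p_-}q\ge q^{-3/4}.$$

Finally, $u_-\ge144$, so
$$\frac1q\ge1+\frac{\zeta_-^2}{y_-^2}\ge1+\frac{\zeta^2}{2y^2}\ge\left(1+\frac{\zeta^2}{y^2}\right)^{1/2}.\qquad∎$$

### C. THE CONVERGENCE THEOREM

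**Theorem 5:** There is an absolute constant $K$ with the following property. If $\sigma_1\ge2\sigma_2$, $\sigma_1\ge K\sigma_m$ and $\mu<\mu_3$, then $\Theta(t)\to\pm a_m/\sqrt{\sigma_m}$ for Lebesgue almost every initial vector.

*Proof:* By Theorem 2 we may assume $\mu>\mu_2$. We have $\epsilon=\mu\sigma_m<2/K$. Put $L=128C$, with $C$ from Lemma 7. We will choose absolute constants $C_1$, $B$, $\bar\zeta$ and $K$, in this order.

Let $\Omega$ be the set of points of $(\mathcal C\cap\mathcal Z)\setminus\mathcal M$ with positive coordinates. By Theorem 2, their orbits never reach $y=0$. By Lemma 6, the first return to $\mathcal Z$ defines a map $G:\Omega\to\Omega$, and $\zeta<\bar\zeta$ on $\Omega$.

Fix $X_0\in\Omega$. As long as $X_{n-1}\in\mathcal C$, let $X_n$ be an outer preimage of $X_{n-1}$. The subscript $n$ now refers to $X_n$. Put $g_n=p_n/y_n^2$, $\tau_n=\zeta_n^2/y_n^2$ and $n_*=\lceil L/\epsilon\rceil$.

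*Situation 1:* $1\le n\le n_*$.

Here $\zeta_n\le\alpha^{-n}\zeta_0\le e^{2L+1}\zeta_0$. So $p_n\le2\zeta_n^2\le1/2$ for small $\bar\zeta$, and

$$y_n^2-y_{n-1}^2=y_n^2\,[1-(b-u_n)^2]\ge u_ny_n^2\ge\tfrac12 .$$

Thus $y_n^2\ge n/2$ and $g_n\le2\zeta_n^2/y_n^4\le8\zeta_n^2/n^2$. For an absolute $C_1$ we obtain

$$C\sum_{i=1}^{n}g_i\le C_1\zeta_0^2.\tag{17}$$

For small $\bar\zeta$, this also gives $g_n\le1/C$.

*Situation 2:* $n>n_*$.

Since $y_n$ increases, $y_n^2\ge L/(2\epsilon)$. Hence $u_n\le2\epsilon/L$ and $g_n\le2\epsilon p_n/L\le1/C$. Using $b-\alpha\ge\epsilon/3$, we get

$$\frac{\tau_n}{\tau_{n-1}}=\left(\frac{b-u_n}{\alpha+u_n}\right)^2\ge\left(1+\frac\epsilon4\right)^2 .$$

Also $p_n\le2\tau_n/(1+\tau_n)$ by (14). Therefore

$$\log\frac{1+\tau_n}{1+\tau_{n-1}}\ge\frac{\tau_n-\tau_{n-1}}{1+\tau_n}\ge\frac\epsilon8\,p_n\ge\frac L{16}\,g_n=8Cg_n .$$

In both situations Lemma 7(a) applies to every outer preimage, so $X_n$ is unique. Combining them gives, for all $n$,

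$$\exp\Big(C\sum_{i=1}^ng_i\Big)\le e^{C_1\zeta_0^2}(1+\tau_n)^{1/8}.\tag{18}$$

Put $B=4(C_1+3C)\ge36$ and $\widetilde\Psi=\Psi e^{B\zeta^2}$. Each $G$-preimage of $X_0$ is the inner preimage $X_{n,-}$ of some $X_n\in\mathcal C$, $n\ge0$. Let $J_G$ be the Jacobian of the corresponding branch of $G$. We claim that

$$\frac{\widetilde\Psi(X_{n,-})}{|J_G|\,\Psi(X_0)}\le\pi_+(y_0)\cdots\pi_+(y_{n-1})\,\pi_-(y_n)\,e^{3B\zeta_0^2/4}.\tag{19}$$

The left side equals $\omega_+(X_0)\cdots\omega_+(X_{n-1})\,\omega_-(X_n)\,e^{B\zeta_{n,-}^2}$.

Suppose first that $y_n^2\ge4B$. Since $\zeta_{n,-}^2\le p_{n,-}/u_{n,-}\le p_{n,-}/y_n^2$, we have $e^{B\zeta_{n,-}^2}\le(1-p_{n,-})^{-1/4}$. Lemma 7(c) gives

$$\omega_-(X_n)\,e^{B\zeta_{n,-}^2}\le\pi_-(y_n)(1+\tau_n)^{-1/8}.$$

Together with Lemma 7(a) and (18), this proves (19).

Suppose next that $y_n^2<4B$. For large $K$, we then have $n<8B\le n_*$ and $\zeta_n\le\alpha^{-8B}\zeta_0\le1.1\zeta_0$. Consequently

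$$p_{n,-}\le\frac{2\zeta_n^2}b\le3\zeta_0^2,\qquad\zeta_{n,-}^2\le\frac{\zeta_n^2}{(\alpha+b)^2}\le\frac{\zeta_0^2}2 .$$

For small $\bar\zeta$, Lemma 7(a), (b) and (17) give (19), because $C_1+3C+B/2=3B/4$.

By (15), the products of the $\pi_\pm$ in (19) have sum at most $1$ over $n$. Lemma 7 also shows that $J_G\ne0$ on $\Omega$. The change of variables formula now yields

$$\int_\Omega\widetilde\Psi\,d\mathrm{vol}=\int_\Omega\sum_{G(X)=X_0}\frac{\widetilde\Psi(X)}{|J_G(X)|}\,d\mathrm{vol}(X_0)\le\int_\Omega e^{-B\zeta^2/4}\,\widetilde\Psi\,d\mathrm{vol}.$$

The integrals are finite, since $\Omega$ is bounded and every $se_j$ is positive. As $\zeta>0$ on $\Omega$, the set $\Omega$ is null.

Every orbit outside $\mathcal M$ that starts with nonzero coordinates enters $\Omega$, up to the signs of its coordinates. By (13), these orbits form a null set. ∎

## V. CONCLUSIONS

The initial norm can decide which eigenvector the DDT system of AMEX extracts, even while the minor component is locally stable. Under (2), the analysis gives the following guidelines.

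1. For $\mu<\mu_1$, the bound on the convergence of the direction is uniform in the initial norm. This supports the classification in [1] and determines where it ends.
2. The value $\mu_2$ is the largest learning rate that guarantees convergence from every initial vector not orthogonal to $a_m$.
3. For $\mu>\mu_3$, a very small norm is a poor choice, since it usually produces the principal component. For the spectra of Theorem 5, $\mu_3$ is the exact threshold for convergence from almost every initial vector.

The interval $(\mu_3,\mu_4)$ is never empty, but it is narrow for ill-conditioned matrices, where $\mu_3\sigma_1\approx2-(\sigma_m/\sigma_1)^2$. We have not decided whether $\mathcal P$ is null at $\mu=\mu_3$, and we have not computed $K$. Almost everywhere convergence on $(\mu_2,\mu_3)$ remains open for spectra outside Theorem 5. All results concern the DDT system, and no claim is made for the stochastic algorithm.
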